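\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\btheta}{\boldsymbol{\theta}}

\begin{document}

\begin{frontmatter}

\title{A short proof of non-trivial consensus criteria for signed matrix-weighted networks with compound measurement noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Niu and Wu analysed a protocol that steers a directed signed matrix-weighted network to a prescribed non-zero state under additive and multiplicative noises. Under their assumptions of linear noise growth, in-degree dominance and reachability from grounded vertices, we derive both mean square and almost sure convergence from one estimate. It bounds the distance between the noisy trajectory and a noise-free trajectory restarted from the current state. No Lyapunov matrix equation or martingale convergence theorem is used. Their two theorems for fixed topologies are obtained in full. Their two theorems for bounded time-varying topologies are obtained under a uniform eigenvalue bound that the original proofs use but the statements omit, and also under weaker conditions. A two-agent example shows that these two statements fail for this protocol if nothing is added. For bounded weights and a square-integrable gain, we identify the missing condition exactly: consensus holds if and only if it holds without noise.
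\end{abstract}

\begin{highlights}
\item One comparison with the noise-free flow handles both modes of convergence.
\item The fixed-topology theorems of Niu and Wu follow with no added hypothesis.
\item Their time-varying theorems need a further hypothesis, determined exactly for square-integrable gains.
\end{highlights}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Consensus theory asks when local interactions bring a group of agents to a common state \cite{OM}. The basic model has been extended to antagonistic interactions \cite{Altafini}, to matrix weights that couple different coordinates \cite{Trinh}, and to measurements carrying both additive and multiplicative noises \cite{Zong}. Antagonism typically leads to polarization or to decay to zero. Agreement on a prescribed non-zero state in spite of it is called non-trivial consensus.

For noise-free signed matrix-weighted networks, a protocol achieving this was designed in \cite{NMLWH}. Niu and Wu \cite{NW} added compound noises and stated four theorems, giving mean square and almost sure consensus for fixed and for time-varying topologies. For a fixed topology they import from \cite{NMLWH} the stability of the grounded Laplacian and solve a Lyapunov matrix equation. For a time-varying topology they assume that the symmetric part of this Laplacian is positive definite and use a second Lyapunov function.

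The revised version of \cite{NMLWH} contains an energy identity that implies this positive definiteness. The shortest route we know from the literature is therefore that identity followed by the second argument of \cite{NW}. On this route one integrates a stochastic differential inequality and evaluates the limit of its mean by L'H\^opital's rule. For almost sure convergence one then decomposes the Lyapunov function, checks the hypotheses of the semimartingale convergence theorem, and identifies the limit along a subsequence supplied by the mean square result.

We keep the identity, with its proof, and replace the stochastic analysis. Our contributions, all under the noise and graph assumptions of \cite{NW} recalled in Section~\ref{sec:problem}, are the following.

\begin{enumerate}
\item Switch off the noise at time $s$. Since the noise-free flow does not increase distances, the mean square discrepancy at time $t$ is controlled by $\int_s^t c^2$, where $c$ is the control gain (Lemma~\ref{lem:restart}). This is our only It\^o computation. On a finite window it gives mean square consensus, and on $[s,\infty)$ it gives almost sure consensus. Neither conclusion depends on the other, and no martingale convergence theorem is needed. Theorems 1 and 2 of \cite{NW} follow in full, the second without its hypothesis $c(t)\to0$.

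\item The same two arguments apply to bounded time-varying topologies. Here a correction is unavoidable: for the protocol of \cite{NW}, Theorems 3 and 4 of that paper are false as stated (Section~\ref{sec:example}). Their proofs pass from positive definiteness at each time to a lower bound uniform in time. We prove both theorems under that bound and under weaker conditions. When $\int_0^\infty c^2<\infty$, we show that convergence of the noise-free system is necessary and sufficient. Thus the conclusion of \cite[Theorem 4]{NW} is obtained in every case in which it is true.
\end{enumerate}

The ingredients have clear precedents. Restarting a deterministic flow along a random trajectory is the idea of the ODE method in stochastic approximation \cite{Ljung,Benaim}. Noisy and noise-free trajectories of a contracting system are compared in mean square in \cite[Section 2.4]{PTS}, for bounded noise intensity. The normalization in Lemma~\ref{lem:restart} is a continuous-time form of the one in \cite{RS}. A maximal inequality takes the place of martingale convergence in the discrete-time theory of \cite{NPP}. A related passage from deterministic to stochastic convergence, for time-independent monotone drifts, appears in \cite[Theorem 4.2]{GPS}. What we add is the short derivation for the present model, the counterexample, and the corrected criteria.

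Sections~\ref{sec:prelim} and~\ref{sec:problem} describe the model and treat the noise-free flow. Section~\ref{sec:main} proves the four theorems, numbered as in \cite{NW}. Section~\ref{sec:example} gives the example, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\boldsymbol 1_d$ for the all-ones vector in $\R^d$. The symbols $\succeq$ and $\succ$ refer to the usual order on symmetric matrices. A non-zero semidefinite matrix $Q$ has $\mathbf{sgn}(Q)=1$ if $Q\succeq0$ and $\mathbf{sgn}(Q)=-1$ if $Q\preceq0$. We put $\mathbf{sgn}(0)=0$ and $|Q|=\mathbf{sgn}(Q)Q$. Time arguments are often omitted.

\subsection{Graph theory}

The graph $\mathcal G(t)$ has vertex set $\V=\{1,\dots,N\}$. The edge from $j$ to $i$ has a symmetric weight $A_{ij}(t)\in\R^{d\times d}$, which is positive or negative semidefinite. A zero weight means that the edge is absent, and $A_{ii}=0$. Set
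\[
\kappa_{ij}=\mathbf{sgn}(A_{ij}),\qquad
B_i=\sum_{j:\,\kappa_{ij}=-1}|A_{ij}|,\qquad
X_i=\sum_{j}\bigl(|A_{ji}|-|A_{ij}|\bigr).
\]
Thus $B_i$ is the antagonistic weight entering $i$, and $X_i$ is its out-degree minus its in-degree. Vertex $i$ is \emph{in-degree-dominated} if $X_i\preceq0$. A directed path is a \emph{positive-negative path} if $|A_{ij}|\succ0$ on each of its edges.

\subsection{Model description}

Agent $i$ has state $x_i\in\R^d$ and obeys the It\^o equation
\begin{equation}\label{eq:model}
\begin{aligned}
dx_i={}&c\Bigl[\sum_j|A_{ij}|(\kappa_{ij}x_j-x_i)+\delta B_i(x_0-x_i)\Bigr]dt\\
&+c\sum_j|A_{ij}|\bigl[\sigma_{ji}\boldsymbol 1_d\,dw_{1ji}+f_{ji}(x_j-x_i)\,dw_{2ji}\bigr].
\end{aligned}
\end{equation}
The gain $c(t)\ge0$ is continuous, the $\sigma_{ji}$ are constants, the $f_{ji}$ map $\R^d$ to $\R^d$, and the $w_{lji}$ are independent scalar Brownian motions. The external signal $x_0(t)$ reaches the agents with $B_i\ne0$ through a coupling coefficient $\delta(t)>0$.

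We adopt the usual conventions that give \eqref{eq:model} a meaning. The weights and $\delta$ are deterministic and measurable, and the drift coefficients are locally integrable. For each deterministic initial state, a continuous adapted solution on $[0,\infty)$ is taken as given, as in \cite{NW}. One exists, for instance, if the $f_{ji}$ are Lipschitz. Uniqueness is not used.

\section{Problem formulation}\label{sec:problem}

Fix a target $\btheta\in\R^d\setminus\{0\}$.

\begin{definition}
System \eqref{eq:model} achieves \emph{mean square non-trivial consensus} if $\E\|x_i(t)-\btheta\|^2\to0$ as $t\to\infty$ for all $i$ and all initial states. It achieves \emph{almost sure non-trivial consensus} if $x_i(t)\to\btheta$ almost surely for all $i$ and all initial states.
\end{definition}

The following hypotheses are those of \cite{NW}.

\begin{assumption}\label{as:noise}
There is a constant $\bar\sigma$ with $\|f_{ji}(x)\|\le\bar\sigma\|x\|$ for all $i,j,x$.
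\end{assumption}

\begin{assumption}\label{as:graph}
At each time there is a partition $\V=\V_1\cup\V_2$ such that
\begin{enumerate}
\item $B_i\succ0$ for every $i\in\V_1$;
\item each vertex of $\V_2$ is in-degree-dominated and can be reached from $\V_1$ by a positive-negative path.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:bound}
There is a constant $D$ with $\|A_{ij}(t)\|\le D$ for all $i,j,t$.
\end{assumption}

The first item of Assumption~\ref{as:graph} belongs to the standing setup of \cite[Lemma 1 and Remark 2]{NW}. Assumption~\ref{as:bound} is automatic for a fixed topology. Throughout we use the design of \cite{NW,NMLWH}:
\begin{equation}\label{eq:design}
\delta>C:=\max_{i\in\V_1}\tfrac12\lambda_{\max}(B_i^{-1}X_i),
\qquad x_0=\Bigl(1+\frac2\delta\Bigr)\btheta .
\end{equation}
When the topology is fixed, so is $\delta$.

If all states equal $\btheta$, the first bracket in \eqref{eq:model} is $-2B_i\btheta+\delta B_i(x_0-\btheta)=0$. Hence the error $\varepsilon=(x_i-\btheta)_{i\in\V}$ satisfies
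\begin{equation}\label{eq:error}
d\varepsilon=-cL_B\varepsilon\,dt+cG\,dw,
\qquad
(L_Bz)_i=\sum_j|A_{ij}|(z_i-\kappa_{ij}z_j)+\delta B_iz_i .
\end{equation}
Here $L_B$ is the grounded Laplacian, $w$ collects the Brownian motions, and $G$ collects their coefficients. By Assumptions~\ref{as:noise} and~\ref{as:bound}, there is a constant $K$ such that
\begin{equation}\label{eq:growth}
\|G\|_F^2\le D^2\sum_{i,j}\bigl(\sigma_{ji}^2d+\bar\sigma^2\|\varepsilon_j-\varepsilon_i\|^2\bigr)
\le K(1+\|\varepsilon\|^2).
\end{equation}

Let $\Psi(t,s)$ be the transition matrix of the noise-free system $\dot z=-cL_Bz$, and put
\[
\lambda(t)=\lambda_{\min}\bigl(L_B(t)+L_B(t)^\top\bigr).
\]
The next lemma is known \cite[Theorem 2 and Corollary 1]{NMLWH}. We prove it so that nothing is imported.

\begin{lemma}\label{lem:flow}
Under Assumption~\ref{as:graph} and \eqref{eq:design}, $\lambda(t)>0$ for every $t$, and
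\begin{equation}\label{eq:flow}
\|\Psi(t,s)\|^2\le\exp\Bigl(-\int_s^tc\lambda\Bigr)\le1,\qquad 0\le s\le t.
\end{equation}
\end{lemma}

\begin{proof}
For symmetric $Q$ we have $2u^\top Q(u-v)=(u-v)^\top Q(u-v)+u^\top Qu-v^\top Qv$. Take $Q=|A_{ij}|$, $u=z_i$, $v=\kappa_{ij}z_j$ and sum over the edges:
\begin{equation}\label{eq:energy}
2z^\top L_Bz=\sum_{i,j}(z_i-\kappa_{ij}z_j)^\top|A_{ij}|(z_i-\kappa_{ij}z_j)
+\sum_iz_i^\top(2\delta B_i-X_i)z_i .
\end{equation}
For $i\in\V_1$, the matrix $B_i^{-1}X_i$ is similar to $B_i^{-1/2}X_iB_i^{-1/2}$, so $X_i\preceq2CB_i$ and $2\delta B_i-X_i\succeq2(\delta-C)B_i\succ0$. For $i\in\V_2$ we have $2\delta B_i-X_i\succeq0$. Every term in \eqref{eq:energy} is therefore nonnegative. If all of them vanish, then $z_i=0$ on $\V_1$ and $z_i=\pm z_j$ along positive-negative paths, so $z=0$. Thus $\lambda>0$. Finally, noise-free solutions satisfy $\frac{d}{dt}\|z\|^2\le-c\lambda\|z\|^2$, which gives \eqref{eq:flow}.
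\end{proof}

\section{Main results}\label{sec:main}

Write
\[
m(t)=\E\|\varepsilon(t)\|^2,\qquad
h(s,t)=\exp\Bigl(2K\int_s^tc^2\Bigr)-1 .
\]
The effect of the noise received after time $s$ is
\[
\zeta_s(t)=\varepsilon(t)-\Psi(t,s)\varepsilon(s),\qquad t\ge s .
\]
All four theorems rest on the following bound for it.

\begin{lemma}\label{lem:restart}
Under Assumptions~\ref{as:noise}--\ref{as:bound} and \eqref{eq:design}, the function $m$ is locally bounded. For $0\le s\le t$ and every stopping time $\tau$ with values in $[s,t]$,
\begin{equation}\label{eq:restart}
\E\|\zeta_s(\tau)\|^2\le(1+m(s))\,h(s,t).
\end{equation}
In particular,
\begin{equation}\label{eq:step}
m(t)\le2\|\Psi(t,s)\|^2m(s)+2(1+m(s))\,h(s,t).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $m(s)<\infty$, and put $U=1+\|\varepsilon(s)\|^2+\|\zeta_s\|^2$. Since $\|\Psi\|\le1$, we have $1+\|\varepsilon\|^2\le2U$. Moreover $\zeta_s(s)=0$ and $d\zeta_s=-cL_B\zeta_s\,dt+cG\,dw$. By It\^o's formula, Lemma~\ref{lem:flow} and \eqref{eq:growth}, the drift of $U$ is
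\[
-2c\,\zeta_s^\top L_B\zeta_s+c^2\|G\|_F^2\le2Kc^2U .
\]
Hence
\[
0\le\frac{U(u)}{1+h(s,u)}\le U(s)+M(u),\qquad u\ge s,
\]
for a continuous local martingale $M$ with $M(s)=0$. Take expectations at $u=\tau\wedge\tau_n$, where $(\tau_n)$ localizes $M$, and apply Fatou's lemma. Since $h(s,\tau)\le h(s,t)$, we obtain $\E U(\tau)\le(1+m(s))(1+h(s,t))$, which is \eqref{eq:restart}. The choice $\tau=t$ gives \eqref{eq:step}.

As $m(0)<\infty$, inequality \eqref{eq:step} holds for $s=0$. It shows that $m$ is locally bounded, so the argument applies to every $s$.
\end{proof}

\subsection{Fixed topology}

In this subsection $\lambda$ is a positive constant.

\begin{theorem}\label{th:ms}
Let the topology be fixed, and let Assumptions~\ref{as:noise} and~\ref{as:graph} hold. If $\int_0^\infty c=\infty$ and $c(t)\to0$, then system \eqref{eq:model} with design \eqref{eq:design} achieves mean square non-trivial consensus.
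\end{theorem}

\begin{proof}
For large $t$, choose $s=s(t)<t$ with $\int_s^tc\lambda=2$. As $t\to\infty$, we have $s(t)\to\infty$ and
\[
\int_s^tc^2\le2\sup_{u\ge s}\frac{c(u)}{\lambda}\longrightarrow0 .
\]
Thus $h(s,t)\to0$, while $2\|\Psi(t,s)\|^2\le2e^{-2}<\frac12$. By \eqref{eq:step},
\begin{equation}\label{eq:half}
m(t)\le\tfrac12m(s(t))+o(1).
\end{equation}
Choose $T$ beyond which \eqref{eq:half} holds with last term at most $1$. The finite quantity $m^*(t)=\sup_{[0,t]}m$ satisfies $m^*(t)\le\max\{m^*(T),\frac12m^*(t)+1\}$, so $m$ is bounded. Now \eqref{eq:half} gives $\limsup m\le\frac12\limsup m$, and hence $m(t)\to0$.
\end{proof}

\begin{theorem}\label{th:as}
Let the topology be fixed, and let Assumptions~\ref{as:noise} and~\ref{as:graph} hold. If $\int_0^\infty c=\infty$ and $\int_0^\infty c^2<\infty$, then system \eqref{eq:model} with design \eqref{eq:design} achieves almost sure non-trivial consensus.
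\end{theorem}

\begin{proof}
Fix $r>0$ and $s\ge0$, and let $\tau=\inf\{t\ge s:\|\zeta_s(t)\|\ge r\}$. By \eqref{eq:flow}, $\Psi(t,s)\to0$ as $t\to\infty$, so $\limsup\|\varepsilon(t)\|>r$ forces $\tau<\infty$. Apply \eqref{eq:restart} to $\tau\wedge t$ and let $t\to\infty$:
\[
\mathbb P\Bigl(\limsup_{t\to\infty}\|\varepsilon(t)\|>r\Bigr)
\le\mathbb P(\tau<\infty)\le\frac{(1+m(s))\,h(s,\infty)}{r^2}.
\]
Since $h(0,\infty)<\infty$, inequality \eqref{eq:step} with initial time $0$ shows that $m$ is bounded. The right side therefore tends to zero as $s\to\infty$. As $r$ is arbitrary, $\varepsilon(t)\to0$ almost surely.
\end{proof}

\subsection{Time-varying topology}

Lemma~\ref{lem:flow} shows that the positive definiteness assumed in \cite[Theorems 3 and 4]{NW} holds automatically. However, $\lambda(t)$ may tend to zero, whereas the proofs in \cite{NW} use a constant $\Lambda_2>0$ with $\lambda(t)\ge\Lambda_2$ for all $t$. The last sentence of each theorem below covers that case.

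\begin{theorem}\label{th:tvms}
Let Assumptions~\ref{as:noise}--\ref{as:bound} hold. If $\int_0^\infty c\lambda=\infty$ and $c(t)/\lambda(t)\to0$, then system \eqref{eq:model} with design \eqref{eq:design} achieves mean square non-trivial consensus. In particular, it does so if $\inf_t\lambda(t)>0$, $\int_0^\infty c=\infty$ and $c(t)\to0$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{th:ms} applies word for word, with $\lambda(u)$ in place of $\lambda$ in the supremum.
\end{proof}

\begin{theorem}\label{th:tvas}
Let Assumptions~\ref{as:noise}--\ref{as:bound} hold, and let $\int_0^\infty c^2<\infty$. For system \eqref{eq:model} with design \eqref{eq:design}, the following are equivalent:
\begin{enumerate}
\item[(a)] almost sure non-trivial consensus is achieved;
\item[(b)] mean square non-trivial consensus is achieved;
\item[(c)] $\Psi(t,0)\to0$ as $t\to\infty$.
\end{enumerate}
All three hold if $\int_0^\infty c\lambda=\infty$, and in particular if $\inf_t\lambda(t)>0$ and $\int_0^\infty c=\infty$.
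\end{theorem}

\begin{proof}
As before, $m$ is bounded. Under (c), $\Psi(t,s)=\Psi(t,0)\Psi(s,0)^{-1}\to0$ for each $s$, so the proof of Theorem~\ref{th:as} gives (a). Letting $t\to\infty$ and then $s\to\infty$ in \eqref{eq:step} gives (b).

Conversely, by \eqref{eq:growth} and the bound on $m$, the stochastic integral in \eqref{eq:error} has mean zero. Hence $\E\varepsilon(t)=\Psi(t,0)\varepsilon(0)$. The family $\{\varepsilon(t)\}$ is bounded in $L^2$, hence uniformly integrable, so either (a) or (b) implies $\E\varepsilon(t)\to0$. Since $\varepsilon(0)$ is arbitrary, (c) follows. The last assertion follows from \eqref{eq:flow}.
\end{proof}

\begin{remark}
The condition $\inf_t\lambda(t)>0$ can be checked on the graph. By Lemma~\ref{lem:flow}, it holds under arbitrary measurable switching among finitely many pairs $(\mathcal G,\delta)$ satisfying Assumption~\ref{as:graph} and \eqref{eq:design}. More generally, suppose that for some $\alpha>0$ and all $t$ we have $2(\delta-C)B_i\succeq\alpha I$ on $\V_1$ and $|A_{ij}|\succeq\alpha I$ along the paths in Assumption~\ref{as:graph}. The standard path argument then gives $\lambda\ge\alpha/N^2$. Indeed, along such a simple path from $k_0\in\V_1$ to $k$, possibly of length zero,
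\[
\|z_k\|\le\|z_{k_0}\|+\sum_{j\to i\text{ on the path}}\|z_i-\kappa_{ij}z_j\| .
\]
There are at most $N$ terms, so Cauchy--Schwarz and \eqref{eq:energy} yield $\|z_k\|^2\le(N/\alpha)\,2z^\top L_Bz$. Summing over $k$ proves the claim.
\end{remark}

\section{Example}\label{sec:example}

Take $N=2$, $d=1$ and $A_{12}(t)=A_{21}(t)=-a(t)$, where $a$ is positive, bounded and continuous. Let $\sigma_{ji}=1$, $f_{ji}(x)=x$ and $c(t)=1/(1+t)$. Then $B_1=B_2=a$ and $X_1=X_2=0$. Assumptions~\ref{as:noise}--\ref{as:bound} hold with $\V_1=\{1\}$, and $C=0$. Choose $\delta=1$ and $x_0=3\btheta$. We obtain
\[
L_B(t)=a(t)\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad
\lambda(t)=2a(t),\qquad
\|\Psi(t,0)\|=\exp\Bigl(-\int_0^t\frac{a(u)}{1+u}\,du\Bigr).
\]
Every hypothesis of \cite[Theorems 3 and 4]{NW} is satisfied. By Theorem~\ref{th:tvas}, however, each form of consensus holds exactly when $\int_0^\infty a(u)(1+u)^{-1}du=\infty$.

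For $a(t)=e^{-t}$ both forms fail. Bounded weights and pointwise positive definiteness are therefore insufficient for the design \eqref{eq:design}, which \cite[Remark 2]{NW} adopts for all four theorems. The example says nothing about other designs. For $a(t)=1/\log(e+t)$ both forms hold although $\inf_t\lambda(t)=0$, so the uniform bound is not necessary.

\section{Conclusions}\label{sec:concl}

Under the assumptions of \cite{NW}, the noise-free error flow is nonexpansive, and one comparison with it yields both mean square and almost sure consensus. This proves the fixed-topology theorems of \cite{NW} in full and the time-varying theorems in corrected form. For bounded weights and square-integrable gains the correction is exact. For time-varying topologies with gains that are not square-integrable, Theorem~\ref{th:tvms} gives a sufficient condition only.

\end{document}
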